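# A Short Proof of the Estimation Bound for Lipschitz Sparsity-Yielding Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan and Zhang (2013) bounded the error of least squares with a concave regularizer under a sparse eigenvalue condition that becomes milder as the regularizer approaches the $\ell_0$-norm. Their proof cuts the error into blocks and takes its central estimate from an argument of Foucart and Lai. We give a short, self-contained proof. The error is split once, at a threshold. Its small part is then replaced by one explicit sparse vector inside one inner product. The same argument yields a weaker eigenvalue condition and an error constant no larger than the original one, and it needs no lower bound on the non-zero components of the true parameter.

## 1 INTRODUCTION

A linear model with more unknowns than samples can still be estimated when its parameter is sparse. The usual estimator minimizes the squared residual plus a regularizer. Besides the $\ell_1$-norm, common choices are concave in the magnitude of each component, e.g., SCAD (Fan and Li, 2001), the log-sum penalty (Candès *et al.*, 2008) and MCP (Zhang, 2010).

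Pan and Zhang (2013) treated these together as *Lipschitz Sparsity-Yielding (LSY)* regularizers. Their main result, Theorem 1 of that paper, quantifies how concavity relaxes the condition on the design matrix. Its proof sorts the error into blocks and bounds the sum of the block norms through the regularizer. It then estimates the first two blocks by adapting the proof of Theorem 3.1 of Foucart and Lai (2009), and solves the resulting nonlinear inequality. A later version (Pan and Zhang, 2015) changes the noise assumption and keeps the form of the eigenvalue condition.

Another line of work avoids blocks. Cai and Zhang (2014) obtained sharp conditions for constrained $\ell_1$ minimization by splitting the error at a threshold. They write the small part as a convex combination of sparse vectors, constructed by induction, and insert it into a quadratic identity with two tuned parameters. Song and Xia (2014) carried this method over to $\ell_q$ minimization, and Zhang (2026) established the sharp thresholds for the LASSO. These results do not cover general concave regularizers.

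This paper contributes the following:

- We prove the theorem of Pan and Zhang without blocks, convex decompositions or tuned identities. The tools are concavity and the Cauchy–Schwarz inequality. The sparse eigenvalues are used once, and no outside result is invoked (Section 5).

- The proof gives a stronger statement at no extra cost (Section 3). The admissible eigenvalue ratio rises from $1+4(\sqrt2-1)G$ to $(G+\sqrt{1+G^2})^2$, where $G$ measures the gain from concavity. The order of the sparse eigenvalues drops from $2t$ to $s+t$.

Several ingredients are borrowed, although all are proved here. The two optimality inequalities in Lemma 1 and the level $b$ in Lemma 2 appear in Pan and Zhang (2013). The threshold split is that of Cai and Zhang (2014), and our Eqn. (12) is the dual form of their polytope lemma; see also the inner product bound of Cai and Zhang (2013). Singling out the largest correlations off a support goes back to Candès and Tao (2005). Subtracting the Gram matrix from the identity is standard in the analysis of thresholding algorithms (Foucart, 2011). The simplification comes from the observation that only one linear functional of the error has to be controlled, so one sparse vector is enough.

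## 2 LSY PENALTY

We consider regularizers $r(\theta)=\sum_{i=1}^n R(|\theta_i|)$ with $R$ as follows.

**Definition 1 (Basis function)** *A basis function is a concave, non-decreasing map $R:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and has a finite right derivative $R'(0)$.*

For an LSY penalty, $R$ must in addition have a Lipschitz derivative. We do not need that assumption.

By concavity, $R(x)/x$ is non-increasing and at most $R'(0)$. In particular, $R$ is subadditive. Together with monotonicity, this gives

$$R(x)\ge R(b)\min\{1,x/b\}\qquad(x\ge0,\ b>0),\tag{1}$$

$$\big|R(|x|)-R(|z|)\big|\le R(|x-z|)\le R'(0)|x-z|\qquad(x,z\in\mathbb R).\tag{2}$$

For $u$ in the range of $R$, let $R^{-1}(u)$ be the smallest $x$ with $R(x)=u$. This is the ordinary inverse when $R$ is strictly increasing, and it also covers SCAD and MCP. Since $R$ is continuous, $0\le u\le R(x)$ implies that $R^{-1}(u)$ exists and is at most $x$.

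## 3 INFERENCE

Let $X\in\mathbb R^{m\times n}$ and $y=X\theta^*+e$. The support $\mathcal S$ of $\theta^*$ has at most $s$ elements, where $1\le s\le n$, and $\|X^Te/m\|_\infty\le\epsilon$. The estimator $\hat\theta$ is any global minimizer of

$$\mathcal F(\theta)=\mathcal L(\theta)+r(\theta),\qquad \mathcal L(\theta)=\frac1{2m}\|y-X\theta\|_2^2 .$$

**Definition 2 (Sparse eigenvalue bounds)** *Numbers $0<\kappa_-\le\kappa_+$ are sparse eigenvalue (SE) bounds of order $k$ if*

$$\kappa_-\|\theta\|_2^2\le\|X\theta\|_2^2/m\le\kappa_+\|\theta\|_2^2\quad\text{whenever }\|\theta\|_0\le k.$$

Fix $\rho_\infty>0$ with $\|\hat\theta\|_\infty\le\rho_\infty$ and $\|\theta^*\|_\infty\le\rho_\infty$. A vector has *zero gap* $\rho\ge0$ if each of its non-zero components has magnitude at least $\rho$.

Fix an integer $t\ge s+1$. For $u>0$ with $u/s$ in the range of $R$, put

$$\phi(u)=\frac{R^{-1}(u/s)}{R^{-1}(u/(t-1))}.$$

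With $a=R^{-1}(u/s)$, Eqn. (1) gives $R(sa/(t-1))\ge u/(t-1)$. Hence

$$\phi(u)\ge (t-1)/s.\tag{3}$$

Following Pan and Zhang (2013), define

$$G=G_R(\rho)=\begin{cases}\sqrt{s/t}\;\phi(R(\rho)),&\rho>0,\\ (t-1)/\sqrt{st},&\rho=0.\end{cases}$$

**Theorem 1** *Assume that $\phi$ is non-decreasing, that $\hat\theta$ has zero gap $\rho$, and that*

$$(2t-1)\frac{2\rho_\infty}{R(2\rho_\infty)}\,\epsilon\le1.\tag{4}$$

*Let $\kappa_\pm$ be SE bounds of order $s+t$ with*

$$\kappa_+/\kappa_-<\big(G+\sqrt{1+G^2}\big)^2.\tag{5}$$

*Then*

$$\|\hat\theta-\theta^*\|_2\le C\,(R'(0)+\epsilon),\qquad C=\frac{\sqrt{s+t}}{\mu(\delta_*-\delta)},\tag{6}$$

*where*

$$\mu=\frac{\kappa_++\kappa_-}{2},\qquad \delta=\frac{\kappa_+-\kappa_-}{\kappa_++\kappa_-},\qquad \delta_*=\frac{G}{\sqrt{1+G^2}}.$$

The two sides of Eqn. (5) equal $(1+\delta)/(1-\delta)$ and $(1+\delta_*)/(1-\delta_*)$. The condition therefore says exactly that $\delta<\delta_*$. The original theorem, including its explicit constant, is a special case.

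**Corollary 1 (Theorem 1 of Pan and Zhang, 2013)** *Assume that $\phi$ is non-decreasing, that both $\hat\theta$ and $\theta^*$ have zero gap $\rho$, and that Eqn. (4) holds. Let $\kappa_\pm$ be SE bounds of order $2t$ with*

$$\kappa:=\kappa_+/\kappa_-<1+4(\sqrt2-1)G.\tag{7}$$

*Then $\|\hat\theta-\theta^*\|_2\le C_1(R'(0)+\epsilon)$, where*

$$C_1=\frac{(1+\sqrt2)\sqrt t}{\kappa_-}\cdot\frac{G+1/2}{G-(1+\sqrt2)(\kappa-1)/4}.\tag{8}$$

Eqn. (8) is the constant in Eqn. (28) of their paper after substituting their Eqn. (25). Both $C$ and $C_1$ are determined by $s$, $t$, $\kappa_\pm$ and $G$.

At $G=1$, Eqn. (7) allows ratios up to about $2.66$, while Eqn. (5) allows about $5.83$. For large $G$, the first threshold is linear in $G$ and the second is quadratic. For the $\ell_1$-norm, $\delta_*=(t-1)/\sqrt{(t-1)^2+st}$, which for large $t$ is asymptotic to the threshold $\sqrt{t/(s+t)}$ of Cai and Zhang (2014). The threshold of Song and Xia (2014) also has the form $G/\sqrt{1+G^2}$, with $G=(t/s)^{1/q-1/2}$.

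The proof uses global optimality only through stationarity and the inequality $\mathcal F(\hat\theta)\le\mathcal F(\theta^*)$. Like the original result, Theorem 1 therefore holds for any stationary solution that satisfies this inequality and the stated hypotheses.

## 4 CONCLUSION

The estimation bound for LSY regularizers reduces to one inner product. Concavity supplies a level below which the error is small in both $\ell_1$ and $\ell_\infty$. In the inner product, that part of the error can be exchanged for a sparse vector, to which the sparse eigenvalues apply directly. This shortens the proof and also weakens its hypotheses.

## 5 APPENDIX

Write $\Delta=\hat\theta-\theta^*$, $A=X^TX/m$ and $\eta=R'(0)+\epsilon$. Let $\mathcal T$ index $s$ components of $\Delta$ of largest magnitude, and let $\bar{\mathcal T}$ be its complement. For an index set $\mathcal I$, the vector $\Delta_{\mathcal I}$ equals $\Delta$ on $\mathcal I$ and is zero elsewhere.

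### 5.1 Proof of Theorem 1

The first lemma records what optimality gives, and the second splits the error.

**Lemma 1** *We have $\|A\Delta\|_\infty\le\eta$ and $r(\Delta_{\bar{\mathcal T}})\le\frac{t}{t-1}\,r(\Delta_{\mathcal T})$.*

**Proof.** By Eqn. (2), $r$ is $R'(0)$-Lipschitz in each coordinate, so at the minimizer $\|\nabla\mathcal L(\hat\theta)\|_\infty\le R'(0)$. Since $A\Delta=\nabla\mathcal L(\hat\theta)+X^Te/m$, the first claim follows.

For the second claim,

$$\begin{aligned}
r(\Delta_{\bar{\mathcal T}})-r(\Delta_{\mathcal T})
&\le r(\Delta_{\bar{\mathcal S}})-r(\Delta_{\mathcal S})
\le r(\hat\theta)-r(\theta^*)\\
&\le\mathcal L(\theta^*)-\mathcal L(\hat\theta)
\le\epsilon\|\Delta\|_1
\le\frac{r(\Delta_{\bar{\mathcal T}})+r(\Delta_{\mathcal T})}{2t-1}.
\end{aligned}$$

The first four steps use the choice of $\mathcal T$, Eqn. (2), optimality and the convexity of $\mathcal L$. The last uses Eqn. (4) and Eqn. (1) with $b=2\rho_\infty\ge\|\Delta\|_\infty$. Rearranging gives the claim. □

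**Lemma 2** *There are $b\ge0$ and an index set $\mathcal H$ with $s\le|\mathcal H|\le s+t$ such that $h=\Delta_{\mathcal H}$, $w=\Delta-h$ and $j=s+t-|\mathcal H|$ satisfy*

$$\|w\|_\infty\le b,\qquad \|w\|_1\le jb,\qquad G\sqrt t\,b\le\|h\|_2.\tag{9}$$

**Proof.** If $\Delta_{\bar{\mathcal T}}=0$, take $b=0$ and $\mathcal H=\mathcal T$.

Otherwise $\Delta$ has more than $s$ non-zero components. One of them lies outside $\mathcal S$ and is thus a component of $\hat\theta$. Hence $u=r(\Delta_{\mathcal T})$ is positive and at least $R(\rho)$. By concavity,

$$u/s\le R(\|\Delta_{\mathcal T}\|_1/s)\le R(\|\Delta_{\mathcal T}\|_2/\sqrt s).$$

Set $b=R^{-1}(u/(t-1))>0$ and $\mathcal H=\mathcal T\cup\{i:|\Delta_i|>b\}$. Then $\|w\|_\infty\le b$ and

$$\|h\|_2\ge\|\Delta_{\mathcal T}\|_2\ge\sqrt s\,R^{-1}(u/s)=\sqrt s\,\phi(u)\,b\ge G\sqrt t\,b.$$

The last step uses the monotonicity of $\phi$ if $\rho>0$, and Eqn. (3) if $\rho=0$. Finally, Eqn. (1) and Lemma 1 give

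$$|\mathcal H|-s+\frac{\|w\|_1}{b}=\sum_{i\notin\mathcal T}\min\Big\{1,\frac{|\Delta_i|}{b}\Big\}\le\frac{r(\Delta_{\bar{\mathcal T}})}{R(b)}\le t,\tag{10}$$

so $|\mathcal H|\le s+t$ and $\|w\|_1\le jb$. □

We now prove the theorem. Let $M=I-A/\mu$. By the SE bounds, each principal submatrix of $M$ of order at most $s+t$ has its eigenvalues in $[-\delta,\delta]$. Therefore

$$\langle Mx,z\rangle\le\delta\|x\|_2\|z\|_2\quad\text{if }|\mathrm{supp}(x)\cup\mathrm{supp}(z)|\le s+t.\tag{11}$$

Put $g=Mh$. Let $\mathcal J$ consist of the $j$ indices outside $\mathcal H$ with the largest $|g_i|$, or of all indices outside $\mathcal H$ if there are fewer than $j$. Define $v_i=b\,\mathrm{sign}(g_i)$ on $\mathcal J$ and $v_i=0$ elsewhere. Let $\tau$ be the largest $|g_i|$ outside $\mathcal H\cup\mathcal J$, with $\tau=0$ if no index remains. Either $|\mathcal J|=j$ or $\tau=0$, so Eqn. (9) gives

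$$\langle g,w\rangle\le\tau\|w\|_1+b\sum_{i\in\mathcal J}(|g_i|-\tau)\le b\sum_{i\in\mathcal J}|g_i|=\langle g,v\rangle.\tag{12}$$

Both $w$ and $v$ vanish on $\mathcal H$, and both have squared norm at most $jb^2\le tb^2\le\|h\|_2^2/G^2$. Since $1+G^{-2}=\delta_*^{-2}$,

$$\|\Delta\|_2\le\|h\|_2/\delta_*,\qquad\|h+v\|_2\le\|h\|_2/\delta_*.\tag{13}$$

The vectors $h$ and $h+v$ are supported in $\mathcal H\cup\mathcal J$, which has at most $s+t$ elements. Eqns. (11)–(13) and Lemma 1 now yield

$$\begin{aligned}
\|h\|_2^2=\langle h,\Delta\rangle
&=\langle Mh,h+w\rangle+\langle h,A\Delta\rangle/\mu\\
&\le\langle Mh,h+v\rangle+\eta\|h\|_1/\mu\\
&\le\frac{\delta}{\delta_*}\|h\|_2^2+\frac{\eta\sqrt{s+t}}{\mu}\|h\|_2 .
\end{aligned}$$

As $\delta<\delta_*$, we conclude that

$$\|\Delta\|_2\le\frac{\|h\|_2}{\delta_*}\le\frac{\eta\sqrt{s+t}}{\mu(\delta_*-\delta)}.\qquad\square$$

### 5.2 Proof of Corollary 1

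SE bounds of order $2t$ are also SE bounds of order $s+t$. Moreover,

$$1+4(\sqrt2-1)G<1+2G<\big(G+\sqrt{1+G^2}\big)^2,$$

so Theorem 1 applies. It remains to compare the constants. Using $\sqrt{1+G^2}\le1+G$, $\mu(1-\delta)=\kappa_-$ and $\mu\delta=\kappa_-(\kappa-1)/2$, we get

$$C=\frac{\sqrt{s+t}\,\sqrt{1+G^2}}{\mu G-\mu\delta\sqrt{1+G^2}}\le\frac{\sqrt{2t}}{\kappa_-}\cdot\frac{1+G}{G-(\kappa-1)/2}.$$

By Eqn. (3), $G\ge(t-1)/\sqrt{st}\ge1/\sqrt2$, and hence $\sqrt2(1+G)\le(1+\sqrt2)(G+1/2)$. By Eqn. (7),

$$G-(\kappa-1)/2\ge G-(1+\sqrt2)(\kappa-1)/4>0.$$

Thus $C\le C_1$. □
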